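# On the Cost of Line Search in Optimization with Fixed-Rank Matrices: Lower Bounds in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned Riemannian gradient descent (RGD) on matrices of rank $k$ has a local rate independent of the condition number $\kappa=\sigma_1/\sigma_k$ of the hidden matrix. We show that, with a line search and $k\ge2$, this independence is only local. Suppose that the initial factors lie within a small multiple of $\sqrt{\sigma_k}$ of the balanced solution, and that the restricted positive definiteness (RPD) constant is at most a small multiple of $\kappa^{-1/2}$. Then backtracking and line minimization with stepsizes at most $1/2$ need $\Theta(\sqrt\kappa)$ iterations in the worst case to reach accuracy $\sigma_k$. The lower bound holds for every descent rule, with any nonnegative momentum. If the RPD constant is at most a small multiple of $1/\kappa$, the constant stepsize $1/2$ needs only $O(\log\kappa)$ iterations from the same points. We also treat Gaussian initial points, for fully observed matrices of fixed size with one dominant singular value and stepsizes at most $\bar\theta<1$. With probability at least $1/4$, line minimization then needs $\Omega(\sqrt{\kappa/\log\kappa})$ iterations, and every descent stepsize rule needs a positive power of $\kappa$.

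**Keywords:** fixed-rank matrices, Riemannian preconditioning, line search, iteration lower bounds, matrix recovery

## 1 Introduction

A matrix $M^\star\in\mathbb R^{m\times n}$ of small rank $k$ is often recovered from linear observations by fitting a product $X=GH^T$ of two thin factors. Let $M^\star=U^\star\Sigma V^{\star T}$ have singular values $\sigma_1\ge\dots\ge\sigma_k>0$, and put $\kappa=\sigma_1/\sigma_k$. Euclidean gradient descent on the factors is usually analyzed in the ball
$$\mathcal N_r=\big\{(G,H):\ \|G-U^\star\Sigma^{1/2}\|^2+\|H-V^\star\Sigma^{1/2}\|^2\le r^2\sigma_k\big\},\tag{1}$$
where $\|\cdot\|$ is the Frobenius norm and $r$ is a small constant. From this ball, Tu et al. [14] obtained accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, using a balancing term and a restricted isometry assumption.

Preconditioning is meant to remove the factor $\kappa$. Mishra et al. [12] introduced a metric on the factors that descends to the quotient manifold of rank-$k$ matrices. Tong et al. [13] analyzed the resulting method with a constant stepsize, under the name ScaledGD. They proved a rate independent of $\kappa$ when $\|X_0-M^\star\|$ is a small multiple of $\sigma_k$. Later work on constant stepsizes treats random initial points [6], damped preconditioners [16], Nyström initialization [8], and sample sizes linear in $k$ [9].

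Dong, Gao, Huang and Gallivan [2] studied the method with a line search, together with a conjugate gradient variant (RCG). They derived the update that it induces on $X$, and gave a local convergence theorem with a rate free of $\kappa$ and a radius of order $\sigma_k$. Their descent lemma assumes that the second-order term of the update is bounded by a multiple of the gradient.

In this paper, we ask whether their radius can be enlarged while keeping a complexity that is at most logarithmic in $\kappa$. The answer is negative, even when $M^\star$ is fully observed. The obstacle is the second-order term: keeping the objective from rising forces the steps to be short.

The underlying idea, that straight steps along a narrow curved valley must be short if the objective is to decrease, is classical. It appears in the Maratos effect [11] and in Jarre's analysis of the Chebyshev–Rosenbrock function [5]. Kelner et al. [7] separated exact line search from other stepsize schedules for Euclidean gradient descent on quadratics. We know of no earlier lower bound in $\kappa$ for line searches in the preconditioned method.

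### 1.1 Contributions

First, we turn the second-order term into a lower bound on the number of iterations (Lemma 4). A $3\times3$ example then needs $\Omega(\kappa)$ descent steps, although two constant steps solve it exactly (Proposition 5).

Second, for RPD constants $\beta\lesssim\kappa^{-1/2}$, we determine the worst-case complexity of line search from $\mathcal N_r$ (Theorems 6 and 8). The lower bound holds for every $M^\star$ of rank $k\ge2$, and it covers RCG.

Third, we prove polynomial lower bounds from Gaussian initial points that do not depend on $\kappa$, for a family of fully observed matrices (Theorem 9).

**Table 1.** Iterations needed to reach error $\varepsilon\sigma_k$, for fixed $\varepsilon\le1$ and small fixed $r$.

| Initial point | RPD constant | Stepsizes | Iterations | Reference |
|---|---|---|---|---|
| error $\lesssim\sigma_k$ | small constant | constant; backtracking | $O(1)$ | [13]; [2] |
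| $\mathcal N_r$ | $\lesssim1/\kappa$ | constant $1/2$ | $O(\log\kappa)$ | Theorem 8 |
| $\mathcal N_r$, worst case | $\lesssim1/\sqrt\kappa$ | line search, at most $1/2$ | $\Theta(\sqrt\kappa)$ | Theorems 6, 8 |
| Gaussian, probability $\ge1/4$, family (8) | $0$ | line minimization, at most $\bar\theta<1$ | $\Omega(\sqrt{\kappa/\log\kappa})$ | Theorem 9 |

### 1.2 Preliminaries

Throughout, $k\ge2$. For a symmetric positive semidefinite operator $\mathcal A$ on $\mathbb R^{m\times n}$, we write
$$E=X-M^\star,\qquad f(X)=\tfrac12\langle E,\mathcal A(E)\rangle,\qquad R=\nabla f(X)=\mathcal A(E).$$
Up to an additive constant, $f$ is the objective of [2]. The orthogonal projections onto the column and row spaces of $X$ are $P_U$ and $P_V$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**Definition 1** (RPD property [15]). The operator $\mathcal A$ has the $(\beta,2k)$-RPD property if $|\langle Z,\mathcal A(Z)\rangle-\|Z\|^2|\le\beta\|Z\|^2$ whenever $\operatorname{rank}Z\le2k$.

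We always assume this property with $\beta\le1/2$. Split $E$ into two orthogonal parts of rank at most $k$ and polarize, as in [1]. This gives
$$|\langle W,R-E\rangle|\le\sqrt2\,\beta\,\|W\|\,\|E\|\qquad\text{if }\operatorname{rank}W\le k.\tag{2}$$
In particular, $P_U(R-E)$ and $(R-E)P_V$ have norm at most $\sqrt2\beta\|E\|$, and $P_UR$ and $RP_V$ have norm at most $2\|E\|$.

### 1.3 Organization

Section 2 describes the algorithms. Section 3 gives the counting lemma and the $3\times3$ example. Section 4 states the complexity results, and Section 5 concludes. All proofs are in the appendices.

## 2 Algorithms on the total space and their induced sequences

### 2.1 Search directions and stepsizes

At a pair $\bar x=(G,H)$ of matrices of full column rank, the negative preconditioned gradient is
$$\dot G=-RH(H^TH)^{-1},\qquad \dot H=-R^TG(G^TG)^{-1}.$$
Its squared norm in the preconditioned metric is $\nu=\|P_UR\|^2+\|RP_V\|^2$. RGD is the iteration $\bar x_{t+1}=\bar x_t+\theta_t(\dot G_t,\dot H_t)$ with $\theta_t\ge0$. A *descent rule* is any choice of stepsizes for which $f(X_t)$ is nonincreasing. Two such rules are of particular interest.

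- *Backtracking* [2, Algorithm 1] has parameters $\bar\theta>0$ and $\rho,\mu\in(0,1)$. It takes the largest $\theta_t\in\{\bar\theta,\bar\theta\rho,\bar\theta\rho^2,\dots\}$ such that
$$f(X_{t+1})\le f(X_t)-\mu\theta_t\nu_t.\tag{3}$$
- *Line minimization* takes a minimizer of $f(X_{t+1})$ over $\theta_t\in[0,\bar\theta]$.

Our main lower bound concerns a larger class.

**Definition 2.** A sequence is *conic* if $\bar x_{t+1}=\bar x_t+\sum_{s\le t}\theta_{ts}(\dot G_s,\dot H_s)$ with all $\theta_{ts}\ge0$. We then write $\theta_t=\sum_s\theta_{ts}$.

The coefficients may be chosen with full knowledge of the problem. RGD is conic. So is the RCG algorithm of [2], because its HS+ coefficient is nonnegative.

### 2.2 The induced update

Put
$$g=-(\dot GH^T+G\dot H^T)=P_UR+RP_V,\qquad \Gamma=\dot G\dot H^T=RX^\dagger R.$$
Multiplying out one RGD step gives the formula of [2],
$$X_+=X-\theta g+\theta^2\Gamma.\tag{4}$$
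We have $\langle R,g\rangle=\nu$, $\|g\|^2\le2\nu$ and $\|g\|\le4\|E\|$. Replacing $\bar x_0$ by $(G_0F,H_0F^{-T})$ with $F$ invertible does not change the matrices $X_t$ of a conic sequence with given coefficients. We use no other result of [2].

**Lemma 3.** *A line minimization step satisfies $f(X_+)\le f(X-\frac\theta2g)$. If $\bar\theta\le1/2$, it satisfies (3) with $\mu=1/4$.*

## 3 Main mechanism: the second-order term

If an entry of $\Gamma$ stays large and keeps its sign while the error stays small, then (4) bounds $\sum\theta_t^2$. Nonnegative momentum does not help, since old directions push that entry the same way.

**Lemma 4.** *Consider a conic sequence and fix indices $i,j$. Let $p_t$ be row $i$ of $\dot G_t$ and $q_t$ row $j$ of $\dot H_t$, as vectors in $\mathbb R^k$. Suppose that, for some $\mathcal E,\gamma>0$, some $\tau\in(0,1]$ and one fixed sign,*

1. *$\|E_t\|\le\mathcal E$ for $0\le t\le T$;*
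2. *$\pm p_s^Tq_t\ge\gamma$ for all $s,t<T$;*
3. *$\sum_{t<T}\theta_t\ge\tau$.*

*Then*
$$T\ge\frac{\gamma\tau^2}{6\mathcal E}.\tag{5}$$
*For RGD, condition 2 is needed only for $s=t$, where it reads $\pm(\Gamma_t)_{ij}\ge\gamma$.*

The next example shows that a small relative error at the start gives no protection.

**Proposition 5.** *Let $\mathcal A=\mathrm{Id}$, $k=3$, $\delta>0$, and*
$$M^\star=\begin{pmatrix}1&0&0\\0&1/\kappa&0\\0&0&1\end{pmatrix},\qquad X_0=\begin{pmatrix}1&\delta&0\\0&1/\kappa&\delta\\0&0&1\end{pmatrix}.$$
*RGD with stepsize $1/2$ gives $X_2=M^\star$. RGD with any descent rule has $\|E_t\|\ge\|E_0\|/2$ for all $t\le\delta\kappa/550$.*

Padding with zeros gives the same example for all $m,n\ge3$. Its initial point is special, and we now turn to typical ones.

## 4 Iteration complexity in low-rank matrix recovery

### 4.1 Lower bound near the balanced factors

Let $u_1,v_1$ be the first columns of $U^\star,V^\star$, and define
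$$d(\bar x_0)=|u_1^TE_0X_0^\dagger E_0v_1|/\sigma_1.\tag{6}$$

**Theorem 6.** *Let $K\ge1$, $\beta\le1/(2K\sqrt\kappa)$, $\bar x_0\in\mathcal N_{1/8}$ and $d=d(\bar x_0)$. Every conic sequence from $\bar x_0$ with $f(X_t)\le K^2f(X_0)$ for all $t$ satisfies*
$$\|X_t-M^\star\|\ge\tfrac12\sqrt{d\kappa}\;\sigma_k\qquad\text{for }0\le t\le c\,d^3\sqrt\kappa/K,\tag{7}$$
*where $c>0$ is an absolute constant.*

There is no upper bound on the stepsizes here. The case $K=1$ contains RGD and RCG with exact line minimization, and with backtracking from any trial step, such as a Barzilai–Borwein step. It also contains the nonmonotone line search of [3].

**Corollary 7.** *Fix $0<r\le1/8$.*

1. *For every $M^\star$, some $\bar x_0\in\mathcal N_r$ has $d(\bar x_0)=r^2/4$.*
2. *For every $\varepsilon>0$ there is $d_0>0$, depending only on $(m,n,k,r,\varepsilon)$, such that for every $M^\star$, a uniformly random point of $\mathcal N_r$ has $d\ge d_0$ with probability at least $1-\varepsilon$.*
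3. *For every $M^\star$ there is an operator with $\beta\le1/(2\sqrt\kappa)$ whose spectral initialization, the best rank-$k$ approximation of $\mathcal A(M^\star)$, is the matrix $X_0$ of part 1.*

In each case, under the assumption on $\beta$ with $K=1$, a conic descent method needs $\Omega(\sqrt\kappa)$ iterations to come within $\sigma_k$ of $M^\star$.

### 4.2 Matching upper bound

**Theorem 8.** *There are absolute constants $r_0\in(0,1/8]$ and $c_0>0$ such that the following holds for all $\bar x_0\in\mathcal N_{r_0}$.*

1. *Run RGD with $\bar\theta\le1/2$, using backtracking or line minimization. In the latter case put $\mu=1/4$. If $\beta\le c_0\mu/\sqrt\kappa$ and $0<\varepsilon\le1$, then $\|X_t-M^\star\|\le\varepsilon\sigma_k$ for all $t\ge C'(\sqrt\kappa+\log(1/\varepsilon))$. Here $C'$ depends only on $\bar\theta,\rho,\mu$.*
2. *If $\beta\le c_0/\kappa$, then RGD with stepsize $1/2$ satisfies $\|X_t-M^\star\|\le C(7/8)^t\sigma_1$.*

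The exponent $1/2$ in Theorem 6 is therefore sharp. The constant stepsize is faster because it lets the error grow first. For $\mathcal A=\mathrm{Id}$ and the point constructed for Corollary 7(1), its first step raises the error from order $\sqrt{\sigma_1\sigma_k}$ to at least $r^2\sigma_1/16$.

### 4.3 Results for random initial points

The ball $\mathcal N_r$ shrinks as $\sigma_k\to0$, but the slowdown also occurs from fixed initial points. Let $m,n>k$. Fix $N\in\mathbb R^{(m-1)\times(n-1)}$ of rank $k-1$ with smallest nonzero singular value $1$, and set
$$\mathcal A=\mathrm{Id},\qquad M^\star=\begin{pmatrix}1&0\\0&N/\kappa\end{pmatrix}.\tag{8}$$
For large $\kappa$ this matrix has condition number $\kappa$. Let $T_\kappa$ be the first $t$ with $\|X_t-M^\star\|\le\sigma_k$, or $\infty$ if there is none.

**Theorem 9.** *Let $G_0,H_0$ have independent centered Gaussian entries of any fixed positive variance, and let $0<\bar\theta<1$. There is a set $\mathcal S$ of initial points, of probability $1/4$ and independent of $\kappa$, with the following property. For each $\bar x_0\in\mathcal S$ there are $c,\epsilon_0,\kappa_0>0$, depending only on $(\bar x_0,N,\bar\theta)$, such that RGD on (8) satisfies, for all $\kappa\ge\kappa_0$:*

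1. *$T_\kappa\ge c\sqrt{\kappa/\log\kappa}$ for line minimization, and for backtracking with $\mu\ge1/2$;*
2. *$T_\kappa\ge c\,\kappa^{\mu(1-\bar\theta)}$ for backtracking with $\mu<1/2$;*
3. *$T_\kappa\ge c\,\kappa^{\epsilon_0}$ for every descent rule with stepsizes in $[0,\bar\theta]$.*

*If $\bar\theta\le1/2$, one can take $\epsilon_0=2/5$ on a subset of $\mathcal S$ of positive probability.*

In the proof, the dominant singular value is fitted first and the error becomes small. When the small singular values begin to act, the first rows of $G$ and $H$ move again. Their inner product must remain close to $1$, and Lemma 4 applies.

**Discussion.** These results are consistent with the local theorems of [2, 13], since the slow phase occurs outside their balls. The descent lemma of [2] assumes $\|\Gamma\|\lesssim\|g\|$. At the points of Corollary 7 the ratio $\|\Gamma\|/\|g\|$ has order $\sqrt\kappa$, and so does the number of iterations. Theorem 8 reaches initial errors of order $\sqrt\kappa\,\sigma_k$, but it assumes a smaller RPD constant than [2, 13]. For comparison, the guarantee in [10] for Euclidean gradient descent without balancing holds in $\mathcal N_r$ with $r\lesssim\kappa^{-3/2}$, for a constant $\beta$.

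## 5 Conclusion

With a line search, preconditioned RGD loses its independence of $\kappa$ outside the local regime. For small RPD constants, its worst-case complexity from $\mathcal N_r$ is $\Theta(\sqrt\kappa)$, and nonnegative momentum does not improve this order.

We have not proved an upper bound from $\mathcal N_r$ for RPD constants independent of $\kappa$, nor upper bounds matching Theorem 9. The constants in Corollary 7(2) and Theorem 9 may depend on the dimensions. Alternating updates and SVD-based retractions are not conic methods, so the lower bounds do not apply to them.

## Appendix A. Proofs in Sections 2 and 3

**Proof of Lemma 3.** We may assume $\theta>0$. By minimality, the derivative of $f(X_+)$ in $\theta$ is nonpositive, that is, $\langle\mathcal A(E_+),-g+2\theta\Gamma\rangle\le0$. Since $E_+=(E-\frac\theta2g)+\frac\theta2(-g+2\theta\Gamma)$,
$$\langle\mathcal A(E_+),E_+\rangle\le\langle\mathcal A(E_+),E-\tfrac\theta2g\rangle.$$
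The Cauchy–Schwarz inequality for $\mathcal A$ gives the first claim. As $\operatorname{rank}g\le2k$, we have $\langle g,\mathcal A(g)\rangle\le4\nu$. Hence $f(X-\frac\theta2g)\le f(X)-\frac\theta2\nu+\frac{\theta^2}2\nu$, which gives the second. ∎

**Proof of Lemma 4.** Let $a_t$ be row $i$ of $G_t$ and $b_t$ row $j$ of $H_t$. Then
$$(E_{t+1}-E_t)_{ij}=\sum_{s\le t}\theta_{ts}(b_t^Tp_s+a_t^Tq_s)+\sum_{s,s'\le t}\theta_{ts}\theta_{ts'}\,p_s^Tq_{s'}.$$
For $s\le t$, the vectors $a_t-a_s$ and $b_t-b_s$ are nonnegative combinations of earlier $p$'s and $q$'s respectively. Condition 2 therefore gives
$$\pm(b_t^Tp_s+a_t^Tq_s)\ge\pm(b_s^Tp_s+a_s^Tq_s)=\mp(g_s)_{ij}\ge-4\mathcal E.$$
For RGD only $s=s'=t$ occurs. Put $\Theta=\sum_{t<T}\theta_t$ and sum over $t<T$:
$$2\mathcal E\ge-4\mathcal E\Theta+\gamma\sum_{t<T}\theta_t^2\ge-4\mathcal E\Theta+\gamma\Theta^2/T.$$
Finally, $\Theta^2/(2+4\Theta)$ is increasing in $\Theta$, so it is at least $\tau^2/6$. ∎

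**Proof of Proposition 5.** Suppose $E=s(e_1e_2^T+e_2e_3^T)+w\,e_1e_3^T$. Then $X^{-1}$ is upper triangular with diagonal $(1,\kappa,1)$. Hence $g=2E$ and $\Gamma=\kappa s^2e_1e_3^T$. By (4) this form is preserved, with
$$s_+=(1-2\theta)s,\qquad w_+=(1-2\theta)w+\theta^2\kappa s^2.$$
Two steps of size $1/2$ give $s=w=0$.

For a descent rule, let $T$ be the first index with $\sum_{t<T}\theta_t>1/4$. For $t<T$ we have $s_t\ge\delta/2$, so $\|E_t\|\ge\|E_0\|/2$. If $T<\infty$, Lemma 4 with $\gamma=\kappa\delta^2/4$, $\tau=1/4$ and $\mathcal E=\sqrt2\delta$ gives $T>\delta\kappa/550$. ∎

## Appendix B. Proofs in Section 4

### B.1 Scaled coordinates

By orthogonal invariance, take $U^\star$ and $V^\star$ to consist of the first $k$ coordinate vectors. Write
$$G=\begin{pmatrix}\Sigma^{1/2}A\\ \sqrt{\sigma_k}\,Y\end{pmatrix},\quad H=\begin{pmatrix}\Sigma^{1/2}B\\ \sqrt{\sigma_k}\,Z\end{pmatrix},\quad z=(A,B,Y,Z),\quad z^\star=(I,I,0,0),\quad L=\sigma_k\Sigma^{-1}.$$
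A point of $\mathcal N_r$ with $r\le1$ has $\|z-z^\star\|\le r$ and $\|E\|\le3r\sqrt{\sigma_1\sigma_k}$.

Let $\mathcal U=\{\|z-z^\star\|\le1/4\}$. On $\mathcal U$, the singular values of $G$ and $H$ are at least $\frac34\sqrt{\sigma_k}$, so $X^\dagger$ has spectral norm at most $2/\sigma_k$. Note that
$$H^TH=(B^T+Z^TZB^{-1}L)\,\Sigma B,$$
and similarly for $G^TG$. In these coordinates $(\dot G,\dot H)$ therefore equals $\Phi(z)+\xi$, where
$$\Phi(z)=\big((B^T+Z^TZB^{-1}L)^{-1}-A,\ \ (A^T+Y^TYA^{-1}L)^{-1}-B,\ \ -Y,\ \ -Z\big)\tag{9}$$
is the contribution of $E$, and $\xi$ is that of $R-E$.

Since $0\preceq L\preceq I$, every inverse in (9) has spectral norm at most $2$ on $\mathcal U$. Thus $\Phi$ is $C$-Lipschitz on $\mathcal U$, and $\Phi(z^\star)=0$. By (2),
$$\|\xi\|\le3\beta\|E\|/\sigma_k,\qquad \|e_1^T\xi_A\|,\ \|e_1^T\xi_B\|\le2\beta\|E\|/\sqrt{\sigma_1\sigma_k}.\tag{10}$$
Finally, put $D(z)=(\Phi_A\Phi_B^T)_{11}=(EX^\dagger E)_{11}/\sigma_1$. Then $d=|D(z_0)|\le C$, and
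$$\|E\|^2\ge\tfrac12\sigma_1\sigma_k|D(z)|\qquad\text{on }\mathcal U.\tag{11}$$

### B.2 Proofs for Section 4.1

**Proof of Theorem 6.** The case $t=0$ follows from (11). We may therefore assume $cd^3\sqrt\kappa\ge1$, where $c$ is the constant in (7). Taking $c$ small makes $\kappa^{-1/2}$ an arbitrarily small multiple of $d$.

The RPD property gives $\|E_t\|\le\sqrt3K\|E_0\|\le\mathcal E:=K\sqrt{\sigma_1\sigma_k}$. By (10), whenever $z_t\in\mathcal U$ we have $\|\xi_t\|\le3/2$, and the first rows of $\xi_A$ and $\xi_B$ have norm at most $\kappa^{-1/2}$.

Let $\tau=c_1d$ with $c_1$ a small absolute constant, and let $T$ be the first index with $\sum_{t<T}\theta_t>\tau$. The directions $\Phi+\xi$ are bounded on $\mathcal U$. By induction, $\|z_t-z_0\|\le C\tau\le1/8$ for $t<T$. Consequently, for $s,t<T$,
$$|D(z_t)-D(z_0)|\le d/2,\qquad |p_s^Tq_t/\sigma_1-D(z_0)|\le C(\tau+\kappa^{-1/2})\le d/2,$$
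where $p,q$ are as in Lemma 4 with $i=j=1$.

By (11), the first inequality gives the error bound in (7) for all $t<T$. If $T<\infty$, the second lets us apply Lemma 4 with $\gamma=\sigma_1d/2$. This gives $T\ge c_1^2d^3\sqrt\kappa/(12K)$. ∎

**Proof of Corollary 7.** (1) Take $A=B=I+\frac r2e_ke_1^T$ and $Y=Z=0$. This point lies in $\mathcal N_r$. By (9), $\Phi_A=\Phi_B=-\frac r2(e_1e_k^T+e_ke_1^T)$, so $D=r^2/4$.

(2) A uniform point of $\mathcal N_r$ is $z^\star+r(L^{1/2}\Delta_1,L^{1/2}\Delta_2,\Delta_3,\Delta_4)$, with $\Delta$ uniform in the unit ball. Let $L$ range over the compact set of diagonal matrices with entries in $[0,1]$ and $L_{kk}=1$. Formula (9) makes $D$ continuous in $(L,\Delta)$ and analytic in $\Delta$. The computation in (1) shows that $D(L,\cdot)$ is never identically zero, so it vanishes with probability $0$.

If the claim failed, there would be $L_j\to L$ with $\mathbb P(|D(L_j,\Delta)|<1/j)>\varepsilon$. The reverse Fatou lemma would then give $\mathbb P(D(L,\Delta)=0)\ge\varepsilon$, a contradiction.

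(3) Let $\mathcal H$ be a Householder reflection of $\mathbb R^{m\times n}$ that maps $M^\star/\|M^\star\|$ to $E_0/\|E_0\|$. Put $\mathcal A=\mathrm{Id}+(\|E_0\|/\|M^\star\|)\mathcal H$. Then $\mathcal A(M^\star)=X_0$ and $\beta\le3r/\sqrt\kappa$. ∎

### B.3 Proof of Theorem 8

*Confinement.* Put $F=AB^T-I$ and $\psi=\|F\|+\|Y\|+\|Z\|$. On $\mathcal U$ we have $\psi\le C\|z-z^\star\|$, and the block form of $E$ gives $\|E\|\le C\sigma_1\psi$. By (9),
$$\Phi_A=-FB^{-T}+O(\psi^2),\qquad \Phi_B^T=-A^{-1}F+O(\psi^2).$$
Thus $\|\Phi\|\le C\psi$. If $\theta\le1/2$ and $\|\xi\|\le1$, then
$$F_+=(1-2\theta)F+O(\theta\psi^2+\theta\|\xi\|),\qquad (Y_+,Z_+)=(1-\theta)(Y,Z)+O(\theta\|\xi\|).$$
Hence there is an absolute $r_1\le1/4$ such that, on $\mathcal U_1=\{\|z-z^\star\|\le r_1\}$,
$$\psi_+\le(1-\theta/2)\psi+C\theta\|\xi\|.\tag{12}$$
Suppose that $z_t\in\mathcal U_1$ and $\|\xi_t\|\le1$ for $t<T$. Summing (12) bounds $\sum_{t<T}\theta_t\psi_t$, and so
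$$\|z_T-z^\star\|\le C\Big(r_0+\sum_{t<T}\theta_t\|\xi_t\|\Big).\tag{13}$$

*Part 2.* By (10), $\|\xi\|\le Cc_0\psi$. For small $c_0$, (12) gives $\psi_+\le\frac78\psi$. For small $r_0$, (13) and induction keep all iterates in $\mathcal U_1$. The claim follows from $\|E\|\le C\sigma_1\psi$.

*Part 1.* On $\mathcal U$, the column space of $H$ is the graph, over the row space of $M^\star$, of the map $\sqrt{\sigma_k}ZB^{-1}\Sigma^{-1/2}$, which has norm at most $1$. The rows of $(I-P_U)E=-(I-P_U)M^\star$ lie in the row space of $M^\star$. Hence $\|EP_V\|^2\ge\frac12\|(I-P_U)E\|^2$, and so $\|P_UE\|^2+\|EP_V\|^2\ge\frac12\|E\|^2$. With (2) and $c_0$ small,
$$\nu\ge\|E\|^2/3\ge f(X)/2.\tag{14}$$

Put $y=\sqrt{2f(X)}/\sigma_k$. We have $\|\Gamma\|\le8\|E\|^2/\sigma_k$, and $\langle R,\Gamma\rangle\le2\|E\|\|\Gamma\|$ by (2). Since $X_+-X$ has rank at most $2k$,
$$f(X_+)-f(X)\le-\theta\nu+\theta^2\langle R,\Gamma\rangle+\theta^2\|g-\theta\Gamma\|^2\le-\theta\nu\big(1-C\theta(1+y)-C\theta^3y^2\big).$$
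Thus (3) holds whenever $\theta\le c(1-\mu)/(1+y)$. Together with (14) and Lemma 3, this shows that both rules satisfy
$$y_{t+1}\le(1-\mu\theta_t/4)\,y_t\qquad\text{and}\qquad y_{t+1}\le\Big(1-\frac{c'}{1+y_t}\Big)y_t,\tag{15}$$
with $c'$ depending only on $\bar\theta,\rho,\mu$.

We have $y_0\le\sqrt\kappa$, and $\|\xi_t\|\le5\beta y_t\le1$ by (10). The first inequality in (15) gives
$$\sum_t\theta_t\|\xi_t\|\le20\beta y_0/\mu\le20c_0.$$
By (13) and induction, all iterates stay in $\mathcal U_1$. By the second inequality in (15), $y_t+\log y_t$ decreases by at least $c'$ at each step. Since $\|E_t\|\le\sqrt2y_t\sigma_k$, the claim follows. ∎

### B.4 Proof of Theorem 9

The notation of B.1–B.3 is not used here.

**Step 0: the set $\mathcal S$.** Put $\pi_t=\prod_{j<t}(1-\theta_j)$ and write
$$G_t=\begin{pmatrix}a_t^T\\ \pi_tY_t\end{pmatrix},\qquad H_t=\begin{pmatrix}b_t^T\\ \pi_tZ_t\end{pmatrix}.$$
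Almost surely $Y_0Z_0^T$ has an SVD $\sum_{i=1}^ks_i\tilde u_i\tilde v_i^T$ with $0<s_1<\dots<s_k$. Change the factorization of $X_0$ so that the columns of $Y_0$ and $Z_0$ are $\sqrt{s_i}\tilde u_i$ and $\sqrt{s_i}\tilde v_i$. For $i\ge2$ set
$$\lambda_i=s_1/s_i,\qquad \phi_i=s_1^{1/2}s_i^{-3/2}\,\tilde u_i^TN\tilde v_1,\qquad \phi_i'=s_1^{1/2}s_i^{-3/2}\,\tilde u_1^TN\tilde v_i.$$
Let $S=\operatorname{diag}(s_i)$ and $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_k)$. We define $\mathcal S$ by two conditions: $\phi^T\phi'>0$, and the first coordinates of $a_0$ and $b_0$ have the same sign.

Given $S$, the two singular frames may be taken independent and uniform. The polynomial $\phi^T\phi'$ is odd in $\tilde u_1$ and in $\tilde v_1$, and these two sign changes act transitively on the components of the space of pairs of frames. It is not identically zero. Indeed, take a singular pair $(u,v)$ of $N$ and unit vectors $u'\in\ker N^T$, $v'\in\ker N$. For $\tilde u_{1,2}=(u\pm u')/\sqrt2$ and $\tilde v_{1,2}=(v\pm v')/\sqrt2$, exactly the term $i=2$ is nonzero. Hence $\phi^T\phi'>0$ with probability $1/2$.

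Given the lower blocks, the first coordinates of $a_0$ and $b_0$ are independent nondegenerate centered Gaussians. So $\mathcal S$ has probability $1/4$, also conditionally on $S$. Fix $\bar x_0\in\mathcal S$. We may assume that both first coordinates are positive.

**Step 1: recursions.** In Steps 1–3, constants depend only on $(\bar x_0,N,\bar\theta)$, and the stepsizes are arbitrary in $[0,\bar\theta]$. Put
$$\eta_t=\frac1{\kappa\pi_t^2},\qquad \zeta_t=\sum_{j<t}\frac{\theta_j\eta_j}{1-\theta_j}.$$
Since $\eta_{j+1}-\eta_j\ge2\theta_j\eta_j/(1-\theta_j)$, we have $\zeta_t\le\eta_t/2$. Let $\eta_*>0$ be small, let $\kappa>1/\eta_*$, and let $t_1$ be the first $t$ with $\eta_t>\eta_*$. All estimates below are for $t\le t_1$, where $\eta_t\le C\eta_*$.

For real $w\ne0$, comparison with a telescoping sum gives $\sum_{j<t}\theta_j\pi_j^w\asymp|\pi_t^w-1|$. Also $\sum_{j<t}\theta_j\le\log(1/\pi_t)$. Dividing by $\pi_{t+1}^u$ and summing, we obtain for nonnegative sequences
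$$r_{t+1}\le(1-\theta_t)^ur_t+\theta_t\pi_t^w\quad\Longrightarrow\quad r_t\le r_0\pi_t^u+C_{u,w}\,\pi_t^{\min(u,w)},\tag{16}$$
with an extra factor $\log(1/\pi_t)$ in the last term if $u=w$. This extends linearly to several forcing terms. It also applies to contraction factors $1-c\theta$, because $1-c\theta\le(1-\theta)^{c(1-\bar\theta)}$.

We now drop the time index where possible, and write $a_1,b_1$ for the first coordinates of $a,b$. With $Q=Z^TZ$, the Sherman–Morrison formula gives
$$a_+=(1-\theta)a+\theta\hat a,\qquad \hat a=\frac{Q^{-1}b}{\pi^2+b^TQ^{-1}b},$$
$$Y_+=Y+\frac{\theta\eta}{1-\theta}NZ\Pi,\qquad \Pi=Q^{-1}-\hat a\,(Q^{-1}b)^T.\tag{17}$$
Symmetric formulas, with $N^T$, hold for $b$ and $Z$. Since $0\preceq\Pi\preceq Q^{-1}$, induction gives $Y=Y_0+O(\eta)$ and $Z=Z_0+O(\eta)$. In particular the factors have full rank, and $Q=S+O(\eta)$.

**Step 2: the first rows settle.** Write $a=a_1(1,x)$ and $b=b_1(1,y)$, and put
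$$\ell=\max\big(\|x\|,\|y\|,\pi/a_1,\pi/b_1\big),\qquad \omega=\sqrt{a_1b_1}.$$
We show by induction that $a_1,b_1>0$ and $\ell\le\ell_0+1$. Assume this up to the current time. Then
$$Q^{-1}b=\frac{b_1}{\varrho}(1,\hat x),\qquad \varrho=s_1+O(\eta),\qquad \hat x=\Lambda y+O(\eta).$$
Hence $\hat a=(m_b/b_1)(1,\hat x)$, where
$$m_b=\big(1+y^T\hat x+\varrho\pi^2/b_1^2\big)^{-1}.$$
Since $y^T\Lambda y\ge0$, we have $c\le m_b\le2$ and $m_b=1+O(\ell^2+\eta^2)$. Define $m_a$ symmetrically. Positivity of $a_1$ and $b_1$ is then preserved, and
$$\omega_+=(1-\theta)\omega+\theta\bar m/\omega\tag{18}$$
for some $\bar m$ between $m_a$ and $m_b$. For fixed $\bar m$ the right side is affine in $\theta$, so
$$\omega_+\ge\min\Big(\omega,\ 2\sqrt{\bar\theta(1-\bar\theta)\bar m}\Big).$$
Thus $\omega\ge c$, and then (18) gives $\omega\le C$.

Put $\alpha=\theta m_b/((1-\theta)\omega^2+\theta m_b)$. Then $\alpha<1$, $\alpha\asymp\theta$, and
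$$x_+=(1-\alpha)x+\alpha\hat x,\qquad (\pi/a_1)_+=(1-\alpha)\,\pi/a_1.$$
With $\alpha'$ defined symmetrically,
$$\ell_+\le\big(1-(1-\lambda_2)\min(\alpha,\alpha')\big)\ell+C\theta\eta.\tag{19}$$
So $\ell\le\ell_0+C\eta_*$, which closes the induction.

For (18) we use the Cayley transform $\chi=(\omega-1)/(\omega+1)$, as is classical for Newton's square root iteration [4]. It gives
$$\chi_+=\frac{(1-\theta)\omega-\theta}{(1-\theta)\omega+\theta}\,\chi+O\big(\theta(\ell^2+\eta^2)\big).\tag{20}$$
The multiplier has absolute value at most $1-c\theta$. Apply (16) to (19) and then to (20). For a small constant $\epsilon\in\big(0,(1-\lambda_2)(1-\bar\theta)\big)$ and $\delta=\pi^\epsilon+\eta^2$, we obtain
$$\ell=O(\pi^\epsilon+\eta),\qquad m_a,\ m_b,\ \omega=1+O(\delta),\qquad \alpha,\ \alpha'=\theta(1+O(\delta)).\tag{21}$$
One step multiplies $a_1$ by $1+\theta(m_b/\omega^2-1)=1+O(\theta\delta)$, a factor that is at least $1-\bar\theta$. Since $\sum_t\theta_t\delta_t\le C$, we get $a_1\asymp1$, and likewise $b_1\asymp1$.

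The blocks of $E$ are $\omega^2(1+x^Ty)-1$, $\pi Yb$, $\pi(Za)^T$ and $\pi^2(YZ^T-\eta N)$. Therefore
$$c\pi\le\|E\|\le C(|\chi|+\ell^2+\pi)\le C\delta.\tag{22}$$
The first columns of $G$ and $H$ show that $e_1$ is within $C\pi$ of both column spaces. Since $1/\kappa=\eta\pi^2$,
$$\|E-P_UEP_V\|=\|M^\star-P_UM^\star P_V\|\le C\pi.\tag{23}$$

**Step 3: the second-order term grows again.** By (21),
$$\Pi=Q^{-1}-\frac{m_b}\varrho(1,\hat x)(1,\hat x)^T=\Pi_*+O(\pi^\epsilon+\eta),\qquad \Pi_*=\operatorname{diag}(0,s_2^{-1},\dots,s_k^{-1}).$$
Summing (17) and its counterpart gives
$$Y=Y_0+\zeta NZ_0\Pi_*+O(\delta),\qquad Z=Z_0+\zeta N^TY_0\Pi_*+O(\delta).$$
Hence $Q_{i1}=\zeta s_i\phi_i+O(\delta)$ for $i\ge2$. Rows $i\ge2$ of the identity $Q(1,\hat x)=\varrho(1,y)$ now give $\hat x=\Lambda y-\zeta\phi+O(\delta)$. Define
$$v=x-\Lambda y+\zeta\phi,\qquad v'=y-\Lambda x+\zeta\phi'.$$
Then $\hat x-x=-v+O(\delta)$ and $x_+=x-\theta v+O(\theta\delta)$, and symmetrically for $y$. It follows that
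$$(v\pm v')_+=\big((1-\theta)I\pm\theta\Lambda\big)(v\pm v')+\frac{\theta\eta}{1-\theta}(\phi\pm\phi')+O(\theta\delta).$$

For $|\lambda|<1$, let $h_0(\lambda)=0$ and
$$h_{t+1}(\lambda)=(1-\theta_t+\theta_t\lambda)h_t(\lambda)+\frac{\theta_t\eta_t}{1-\theta_t}.$$
Since $|1-\theta\pm\theta\lambda_i|\le1-(1-\lambda_2)\theta$, (16) gives
$$v_i\pm v_i'=h(\pm\lambda_i)(\phi_i\pm\phi_i')+O(\delta).\tag{24}$$
By induction,
$$0\le h(-\lambda_i)\le h(0)\le h(\lambda_i)\le\zeta.$$
For the first inequality, note that $\theta\lambda_ih(-\lambda_i)\le\theta\eta/2$ does not exceed the forcing term. Moreover,
$$h_t(0)\ge\frac{\pi_t}{\kappa}\sum_{j<t}\theta_j\pi_j^{-3}\ge c\,\eta_t(1-\pi_t^3).$$
From $4v^Tv'=\|v+v'\|^2-\|v-v'\|^2$ and (24), we get
$$v^Tv'\ge h(0)^2\,\phi^T\phi'-C\delta(\delta+\eta).$$
The first rows of $\dot G$ and $\dot H$ are $\hat a-a=-a_1(0,v)+O(\delta)$ and $-b_1(0,v')+O(\delta)$. Since $\phi^T\phi'>0$,
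$$\Gamma_{11}\ge c\,\eta^2(1-\pi^3)^2-C\delta(\delta+\eta).\tag{25}$$

**Step 4: counting iterations.** Let $t_0$ be the first $t$ with $\eta_t>(1-\bar\theta)^2\eta_*/4$. For $t_0\le t<t_1$ and $\kappa$ large in terms of $\eta_*$, we have $\pi\le1/2$ and $\delta\le2\eta^2$. Then (25) gives $\Gamma_{11}\ge c\eta^2-C\eta^3$. Fix $\eta_*$ so small that this is at least $c\eta^2/2$. From now on constants may depend on $\eta_*$, so $\Gamma_{11}\ge c$ for $t_0\le t<t_1$.

By (22), $\|E_t\|\ge c\kappa^{-1/2}>\sigma_k$ for $t\le t_1$. So $T_\kappa\ge t_1$, and we may assume $t_1<\infty$. Since $\eta_{t_0}\le\eta_*/4$, we have $\pi_{t_1}\le\pi_{t_0}/2$, and hence $\sum_{t_0\le t<t_1}\theta_t\ge1/2$. For any descent rule, Lemma 4 started at $t_0$ gives
$$T_\kappa\ge c/\|E_{t_0}\|,\qquad\text{where }\pi_{t_0}\asymp\kappa^{-1/2}.\tag{26}$$

*Parts 1 and 2.* The map $E\mapsto E-\frac\theta2g$ multiplies the block $P_UEP_V$ by $1-\theta$ and does not enlarge the other three blocks. For line minimization, Lemma 3 and (23) therefore give
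$$\|E_+\|^2\le(1-\theta)^2\|E\|^2+C\theta\pi^2.\tag{27}$$
For backtracking, (3), (23) and $\nu\ge2\|P_UEP_V\|^2$ give
$$\|E_+\|^2\le(1-4\mu\theta)\|E\|^2+C\theta\pi^2.$$
This implies (27) when $\mu\ge1/2$. By (16), inequality (27) yields $\|E_{t_0}\|^2\le C\kappa^{-1}\log\kappa$. For $\mu<1/2$, (16) with $u=4\mu(1-\bar\theta)$ yields $\|E_{t_0}\|\le C\kappa^{-\mu(1-\bar\theta)}$. The constant is uniform in $\mu$ because $2-u\ge2\bar\theta$. Now apply (26).

*Part 3.* Consider the first $t$ with $\pi_t\le\kappa^{-2/(4+\epsilon)}$. For large $\kappa$ it precedes $t_0$. By descent and (22),
$$\|E_{t_0}\|\le\|E_t\|\le C\kappa^{-2\epsilon/(4+\epsilon)}.$$
So (26) gives the claim with $\epsilon_0=2\epsilon/(4+\epsilon)$.

Finally, suppose that $\bar\theta\le1/2$ and $\lambda_2\le2/5$. The latter condition defines a subset of $\mathcal S$ of positive probability. On $[0,1/2]$ we have $1-\frac35\theta\le(1-\theta)^{1/2}$ and $0\le1-2\theta\le(1-\theta)^2$. By (21), the multipliers in (19) and (20) are then bounded in absolute value by
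$$(1-\theta)^{1/2}(1+C\theta\delta)\qquad\text{and}\qquad(1-\theta)^2(1+C\theta\delta).$$
The product of the factors $1+C\theta_t\delta_t$ is bounded. Hence (16) gives $\ell=O(\pi^{1/2}+\eta)$ and $\chi=O(\pi+\eta^2)$. By (22), $\|E\|=O(\pi+\eta^2)$. The preceding argument, with $1$ in place of $\epsilon$, gives $\epsilon_0=2/5$. ∎
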